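\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\renewcommand{\arraystretch}{1.2}
\begin{document}

\title{A Short Proof of the Kang--Kim--Toan Bounds\\ on Sizes of Constant-Weight Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Write $A(n,d,w)$ for the maximum size of a binary code of length $n$,
constant weight $w$, and minimum distance at least $d$. Kang, Kim, and
Toan obtained twenty three upper bounds on $A(n,d,w)$ with $n\le 28$ by
solving linear programs with additional constraints. We derive all
twenty three from two inequalities on sums of squares of integers. No
linear program is solved, no table of earlier bounds is used, and the
arithmetic can be checked by hand. In four cases the proof gives smaller
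values than theirs: $A(27,6,11)\le 65812$, $A(27,6,12)\le 84544$,
$A(27,6,13)\le 91074$, and $A(28,6,11)\le 103373$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{et} $n,d,w$ be positive integers with $d$ even and
$d<2w\le n$. We identify binary vectors of length $n$ with subsets of
$\{1,\ldots,n\}$, so that the {\em distance} $d(x,y)$ is the size of the
symmetric difference of $x$ and $y$. An $(n,d,w)$ {\em constant-weight
code} is a family of $w$-subsets at mutual distance at least $d$, and
$A(n,d,w)$ is the maximum size of such a family. Our subject is the main
theorem of Kang, Kim, and Toan \cite{kkt}, a list of twenty three upper
bounds on $A(n,d,w)$.

We first review the earlier work. In 1962, Johnson \cite{j} bounded
$A(n,d,w)$ by using that the column sums of a code are integers. In
1973, Delsarte \cite{d} introduced the linear programming bound. It was
refined by Best {\em et al.} \cite{bbm} in 1978 and by Agrell, Vardy,
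and Zeger \cite{avz} in 2000, and Schrijver \cite{s} strengthened it to
a semidefinite program in 2005. In 2011, Kang, Kim, and Toan added two
families of constraints to the linear program. One family depends on
tables of bounds for doubly-constant-weight codes, and the other
consists of their $2$-row $k$-column formulas. Their bounds are reported
as the outcomes of the resulting programs, without dual solutions.
Kim and Toan \cite{kt} and Polak \cite{p} later obtained further bounds
from semidefinite programs solved by computer. For instance, \cite{p}
gives $A(27,10,9)\le 291$, which is stronger than the corresponding
bound in \cite{kkt} and here. In 2026, Chen, Zhu, and Long \cite{czl},
Tseng and Yu \cite{ty}, and Liu \cite{l} improved bounds for
unrestricted codes by using that each coset of a subspace contains an
integer number of codewords.

This paper gives a direct proof of the twenty three bounds. We sum an
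explicit function over all pairs of codewords. The minimum distance
bounds this sum from above. From below, it is bounded by sums of squares
of integers whose totals are known. Each bound then takes one row of
exact arithmetic. The linear programs are not needed, and the first
family of constraints, together with the tables behind it, is replaced
by two short counting lemmas. Apart from elementary linear algebra, we
quote only the recurrence for the Krawtchouk polynomials and the
eigenvalues of the Johnson scheme.

Several ingredients come from earlier work. Summing a positive
semidefinite function over a code is Delsarte's method.
Lemma~\ref{parity} is the $2$-row $k$-column formula of \cite{kkt} in
another form, and we prove it afresh. Lemmas~\ref{far} and~\ref{forty}
are bounds of the kind studied in \cite{j,avz,kkt}.
Proposition~\ref{incl} combines Delsarte's method with Johnson's
integrality argument, applied to $t$-subsets in place of points. Its
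closest relative known to us is \cite[Sec.~3.2]{l}, for unrestricted
codes, and the possibility of using integrality inequalities in the
Johnson scheme is mentioned in \cite[Sec.~VI]{ty}. Our matrices for
$d=6$ are constant-weight analogues of the polynomials of Roos and de
Vroedt \cite{rv}, as described in \cite{l}.

Section~\ref{s2} collects the tools. Section~\ref{s3} proves thirteen of
the bounds by parity. Section~\ref{s4} proves the other ten by counting
the codewords through a $t$-subset, and ends with the full statement,
Theorem~\ref{main}. Section~\ref{s5} notes how the inequalities for
unrestricted codes treated in \cite{kkt} follow.

\section{Preliminaries on constant-weight codes}\label{s2}

Until Section~\ref{s5}, $\mathcal C$ is an $(n,d,w)$ constant-weight
code of size $M$. We put $v=n-w$ and $r=n-2w$.

\subsection{Krawtchouk polynomials and the Johnson scheme}

Let $s(x,y)=n-2d(x,y)$ and $\chi_S(x)=(-1)^{|S\cap x|}$. We write the
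Krawtchouk polynomials in the variable $s$, that is,
$K_k(n-2i)=\sum_j(-1)^j\binom ij\binom{n-i}{k-j}$. Sorting the
$k$-subsets $S$ by the size of their intersection with the symmetric
difference of $x$ and $y$ gives
\begin{equation}\label{kraw}
\sum_{|S|=k}\chi_S(x)\chi_S(y)=K_k(s(x,y)).
\end{equation}
These polynomials are computed from $K_0=1$, $K_1=s$, and the recurrence
\cite[Ch.~5]{ms}
\begin{equation}\label{rec}
(k+1)K_{k+1}=sK_k-(n-k+1)K_{k-1}.
\end{equation}

All matrices below are indexed by the $w$-subsets of $\{1,\ldots,n\}$.
Let $W_t(x,y)=\binom{|x\cap y|}{t}$. Let $D_j(x,y)$ be $1$ if
$|x\cap y|=j$ and $0$ otherwise, and put $D=D_0$ and $\Gamma=D_{w-1}$.
The eigenvalues of these matrices are classical; see \cite{d} and
\cite[Ch.~6]{gm}.

\begin{theorem}\label{eig}
The space of real functions on the $w$-subsets has an orthogonal
decomposition $V_0\oplus\cdots\oplus V_w$ such that $\Gamma$, $D$, and
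$W_t$ $(0\le t\le w)$ act on $V_k$ as the respective scalars
\[
\lambda_k=(w-k)(v-k)-k,\qquad
\delta_k=(-1)^k\binom{v-k}{r},\qquad
\mu_{t,k}=\binom{w-k}{w-t}\binom{n-t-k}{w-t}.
\]
In particular, $\mu_{t,k}=0$ for $k>t$.
\end{theorem}

The matrix $\Gamma$ joins two sets when one is obtained from the other
by exchanging a point. Counting such exchanges shows that
$\Gamma,\Gamma^2,\Gamma^3$ have diagonal entries $0$, $wv$, $wv(n-2)$,
and that
\begin{equation}\label{three}
\Gamma D_j=(j+1)(r+j+1)D_{j+1}+(w-j)(r+2j)D_j+(w-j+1)^2D_{j-1},
\end{equation}
where $D_{-1}=0$.

\subsection{Counting around one codeword}

Fix $x\in\mathcal C$, and let $N_j$ be the number of codewords that meet
$x$ in exactly $j$ points.

\begin{lemma}\label{far}
The following inequalities hold for the indicated parameters $(n,d,w)$.
\[
\begin{array}{llcll}
(2w,6,w): & N_0+N_1\le 1, &\quad& (18,6,8): & 5N_0+N_1\le 13,\\
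(27,6,12): & N_0\le 5, && (28,6,13): & 9N_0+N_1\le 35,\\
(27,6,13): & 7N_0+N_1\le 7, && (27,8,13): & 18N_0+12N_1+N_2\le 32.
\end{array}
\]
\end{lemma}

\begin{IEEEproof}
Say that a codeword $y$ has {\em type} $j$ if $|x\cap y|=j$, and call
the complement of $x\cup y$ its {\em hole}. The hole consists of $r+j$
of the $v$ points outside $x$. If distinct codewords of types $j,j'$
have holes $O,O'$, their distance is at most $j+j'$ inside $x$ and
equals $d(O,O')$ outside $x$. Hence
\begin{equation}\label{holes}
0\le |O\cap O'|\le r+j+j'-d/2.
\end{equation}
This gives the left column. For $(2w,6,w)$, it forbids two codewords of
type at most $1$. For $(27,6,12)$, the holes of type $0$ are disjoint
triples on $15$ points. For $(27,6,13)$, the holes of type $1$ are
disjoint pairs on $14$ points, and a codeword of type $0$ excludes every
other codeword of type at most $1$.

If triples on $m$ points pairwise share at most one point, then each
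point lies in at most $\lfloor (m-1)/2\rfloor$ of them. So for
$m=8,10,12,13,14,15$ there are at most $8,13,20,26,28,35$ triples,
respectively. By (\ref{holes}), this applies to the holes of size three
in each case of the right column.

For $(18,6,8)$ and $(28,6,13)$, (\ref{holes}) shows that $N_0\le1$ and
that a hole of type $0$ is a pair disjoint from the holes of type $1$.
Thus $N_1\le 13$ and $N_1\le 35$, respectively, and these bounds drop to
$8$ and $26$ when $N_0=1$. For $(27,8,13)$, a codeword of type $0$
excludes every other codeword of type at most $2$. Also $N_1\le 1$ and
$N_2\le 28$. A hole of type $1$ is a pair disjoint from the holes of
type $2$, so $N_2\le 20$ when $N_1=1$.
\end{IEEEproof}

\begin{lemma}\label{forty}
If $(n,d,w)=(26,12,10)$, then $N_4\le 40$.
\end{lemma}

\begin{IEEEproof}
Fix $p\in x$ and consider the codewords of type $4$ that avoid $p$.
Their incidence vectors have $4$ ones on the other $9$ points of $x$ and
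$6$ ones on the $16$ points outside $x$. Subtract $4/9$ from each
coordinate of the first block and $6/16$ from each coordinate of the
second. The resulting vectors lie in a space of dimension $8+15=23$, and
their pairwise inner products are at most $4-16/9-36/16<0$. A Euclidean
space of dimension $m$ contains at most $m+1$ vectors with pairwise
negative inner products, so there are at most $24$ such codewords. Each
codeword of type $4$ avoids $6$ of the $10$ points of $x$, whence
$6N_4\le 240$.
\end{IEEEproof}

\section{Upper bounds on $A(n,d,w)$ from parity}\label{s3}

Put $F(S)=\sum_{x\in\mathcal C}\chi_S(x)$. This is an integer of the
same parity as $M$. By (\ref{kraw}),
\begin{equation}\label{bk}
B_k:=\sum_{|S|=k}F(S)^2=\sum_{x,y\in\mathcal C}K_k(s(x,y)).
\end{equation}

\begin{lemma}\label{parity}
If $e$ is an integer with $e\not\equiv M\pmod 2$, then
\begin{equation}\label{low}
B_k\ge 2eMK_k(r)-(e^2-1)\binom nk.
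\end{equation}
\end{lemma}

\begin{IEEEproof}
Taking $y=\emptyset$ in (\ref{kraw}) gives $\sum_{|S|=k}F(S)=MK_k(r)$.
Now sum the inequality $(F(S)-e)^2\ge1$ over all $k$-subsets $S$.
\end{IEEEproof}

\begin{proposition}\label{first}
For each of the thirteen rows of Table~\ref{t2}, $A(n,d,w)\le M-1$.
\end{proposition}

\begin{table}[!t]
\caption{The polynomials $f=\sum_k f_kK_k$}\label{t1}
\centering
$\begin{array}{c|l|l|r}
(n,d) & f(s) & f_0,f_1,f_2,\ldots & h\\ \hline
(18,6)  & (s^2-4)(s^2-36) & 360,0,120,0,24 & 172032\\
(24,10) & (s-4)(s+4)(s+8) & 64,54,16,6 & 17920\\
(26,10) & (s-6)(s+2)(s+6) & -20,40,4,6 & 17920\\
(28,10) & (s-8)s(s+4)(s+8)(s+12)/24 & 336,273,128,61,16,5 & 1075200\\
(26,12) & (s+2)(s+14) & 54,16,2 & 3680\\
(27,12) & (s-3)(s+5)(s+9) & 162,82,22,6 & 27648\\
(28,12) & (s-4)(s+4)(s+8) & 96,66,16,6 & 27648
\end{array}$
\end{table}

\begin{table}[!t]
\caption{Excluded sizes $M$ (lists start at $k=1$; a dot marks an entry that is not used)}\label{t2}
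\centering
$\begin{array}{c|r|l|l|l|r}
(n,d,w) & M & K_k(r) & e_k & b_k & \Delta\\ \hline
(18,6,8)   & 428 & \cdot,-7,\cdot,20 & \cdot,-19,\cdot,3 & \cdot,\ 58768,\ \cdot,\ 26880 & 13824\\ \hline
(24,10,10) & 171 & 4,-4,-36  & 28,-2,-4 & 19512,\ 1908,\ 18888 & 4608\\
(24,10,11) & 223 & 2,-10,-22 & 18,-8,-2 & 8304,\ 18292,\ 13552 & 8896\\
(24,10,12) & 247 & 0,-12,0   & 0,-10,0  & 24,\ 31956,\ 2024 & 3072\\
(26,10,9)  & 214 & 8,19,-16  & 65,13,-1 & 112736,\ 51116,\ 6848 & 4192\\
(28,10,14) & 2629 & 0,-14,0,91,0 & 0,-98,0,12,0 & 28,\ 3584042,\ 3276,\ 2813811,\ 98280 & 87808\\ \hline
(26,12,10) & 48  & 6,5       & 11,1     & 3216,\ 480 & 192\\
(27,12,12) & 140 & 3,-9,-35  & 15,-3,-1 & 6552,\ 4752,\ 9800 & 5088\\
(27,12,13) & 156 & 1,-13,-13 & 5,\cdot,-1 & 912,\ 12376^{*},\ 4056 & 736\\
(28,12,11) & 149 & 6,4,-46   & 32,2,-2  & 28572,\ 1250,\ 17588 & 23024\\
(28,12,12) & 199 & 4,-6,-44  & 28,-4,-2 & 22652,\ 3882,\ 25196 & 8064\\
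(28,12,13) & 245 & 2,-12,-26 & 18,-8,-2 & 8596,\ 23226,\ 15652 & 21504\\
(28,12,14) & 265 & 0,-14,0   & 0,-10,0  & 28,\ 36778,\ 3276 & 24832
\end{array}$
\end{table}

\begin{IEEEproof}
Codewords may be discarded, so it suffices to rule out a code of size
exactly $M$. Take $f$ and $h$ from Table~\ref{t1}, where the
coefficients $f_k$ are found from (\ref{rec}). We claim that
\begin{equation}\label{row}
\sum_{y\in\mathcal C}f(s(x,y))\le h\qquad\mbox{for every }x\in\mathcal C.
\end{equation}
Distinct codewords have $s\equiv n\pmod 4$ and $n-4w\le s\le n-2d$. For
$(18,6,8)$, the sum is $6144(15+5N_0+N_1)$, and Lemma~\ref{far} gives
(\ref{row}). For $(26,12,10)$, it is at most $1120+64N_4$, and
Lemma~\ref{forty} gives (\ref{row}). In every other case $h=f(n)$, the
largest root of $f$ is $n-2d$, and the remaining roots form pairs of
consecutive members of $n+4\mathbb Z$. Thus $f(s(x,y))\le0$ for
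$y\ne x$, and the claim follows.

Sum (\ref{row}) over $x$ and use (\ref{bk}). Since $f_k\ge0$ for
$k\ge1$, any lower bounds $b_k\le B_k$ must satisfy
\begin{equation}\label{delta}
\Delta:=f_0M^2+\sum_{k\ge1}f_kb_k-hM\le0.
\end{equation}
In Table~\ref{t2}, $b_k$ is the right-hand side of (\ref{low}) with
$e=e_k$, except for the starred entry.

For that entry, $n=27$ and $M=156$. Divide the points into two classes
according to the parity of the number of codewords containing them. At
least $\binom{13}2+\binom{14}2=169$ pairs $S$ lie within a class. An
even number of codewords meet such a pair in exactly one point, so
$F(S)\equiv M\equiv0\pmod 4$ and $(F(S)+6)^2\ge4$. Since
$\sum_{|S|=2}F(S)=-2028$, we obtain
\[
B_2\ge 4\cdot169+12\cdot2028-36\cdot351=12376.
\]

In every row of Table~\ref{t2} the value of $\Delta$ is positive, which
contradicts (\ref{delta}).
\end{IEEEproof}

\begin{example}{\rm
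Take $(n,d,w)=(27,12,12)$ and $M=140$. With $e=15,-3,-1$, inequality
(\ref{low}) gives $b_1=30\cdot420-224\cdot27=6552$,
$b_2=6\cdot1260-8\cdot351=4752$, and $b_3=2\cdot4900=9800$. Then
\[
162\cdot140^2+82b_1+22b_2+6b_3=3875808>3870720=27648\cdot140,
\]
so there is no such code of size $140$.}
\end{example}

\section{More upper bounds from codewords through a subset}\label{s4}

We now use the integers $m(T)=|\{x\in\mathcal C\mid T\subseteq x\}|$ in
place of $F(S)$.

\begin{proposition}\label{incl}
Let $0\le t\le w$. Let $G$ be a matrix that acts on each $V_k$ as a
scalar $g_k$, where $g_0>0$ and
\begin{equation}\label{dom}
g_k/g_0\ge\mu_{t,k}/\mu_{t,0}\qquad(0\le k\le w).
\end{equation}
Suppose that $\sum_{y\in\mathcal C}G(x,y)\le h$ for every
$x\in\mathcal C$. Put $\Lambda=h\binom{n-t}{w-t}/g_0$ and
$a=\lfloor\Lambda\rfloor$, and assume $a\ge1$. Then
\begin{equation}\label{bound}
M\le\frac{\binom nt}{\binom wt}\cdot\frac{a(a+1)}{2a+1-\Lambda}.
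\end{equation}
If $\Lambda$ is not an integer, the right-hand side is strictly less
than $h\binom nw/g_0$.
\end{proposition}

\begin{IEEEproof}
By (\ref{dom}), the matrix $(\mu_{t,0}/g_0)G-W_t$ is positive
semidefinite. With $T$ running over the $t$-subsets, we therefore have
\[
\sum_T m(T)=M\binom wt,\qquad
\sum_T m(T)^2=\sum_{x,y\in\mathcal C}W_t(x,y)\le\frac{\mu_{t,0}}{g_0}\,hM
=\Lambda M\binom wt.
\]
A product of two consecutive integers is nonnegative, so
\[
0\le\sum_T(m(T)-a)(m(T)-a-1)\le(\Lambda-2a-1)M\binom wt+a(a+1)\binom nt.
\]
This is (\ref{bound}). The last assertion follows from
$\Lambda(2a+1-\Lambda)-a(a+1)=(\Lambda-a)(a+1-\Lambda)$ and
$\Lambda\binom nt/\binom wt=h\binom nw/g_0$.
\end{IEEEproof}

\begin{proposition}\label{second}
For each of the ten rows of Table~\ref{t4}, $A(n,d,w)$ is at most the
number in the last column.
\end{proposition}

\begin{table}[!t]
\caption{The matrices $G$ and their eigenvalues, where $[j]$ stands for $j-k$}\label{t3}
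\centering
$\begin{array}{c|l|l|l}
(n,d,w) & G & g_k,\ k\mbox{ even} & g_k,\ k\mbox{ odd}\\ \hline
(18,6,9)  & \Gamma^2-2\Gamma-27I+6(\Gamma+I)D & [6][8][11][13] & [5][7][12][14]\\
(20,6,10) & \Gamma^2-28I-6(\Gamma+2I)D & [6][8][13][15] & [7][9][12][14]\\
(27,6,11) & \Gamma^2-\Gamma-20I & [9][10][18][19] & [9][10][18][19]\\
(27,6,12) & 2\Gamma^2+2\Gamma-60I+6D & [10][17][19](21-2k) & [9][11][18](35-2k)\\
(27,6,13) & \Gamma^2+3\Gamma-34I+2(\Gamma+I)D & [10][12][17][19] & [9][11][16][18]\\
(28,6,11) & \Gamma^2-4\Gamma-21I & [9][10][19][20] & [9][10][19][20]\\
(28,6,13) & 2\Gamma^2-90I+2(\Gamma-3I)D & 3[10][12][17][19] & [9][11][18][20]\\
(28,6,14) & \Gamma^2-6\Gamma-40I+8(\Gamma-I)D & [10][12][17][19] & [9][11][18][20]\\ \hline
(27,8,13) & \Gamma^3-23\Gamma^2-208\Gamma+2660I & [8][10][12][15][19][21] & [7][9][13][16][18][20]\\
 & \quad{}+(\Gamma^2+23\Gamma-590I)D & &
\end{array}$
\end{table}

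\begin{table}[!t]
\caption{Data for Proposition~\ref{incl}}\label{t4}
\centering
$\begin{array}{c|l|r|r|c|c|c|c|r}
(n,d,w) & \sum_{y\in\mathcal C}G(x,y) & h & g_0 & t & g_1/g_0 & \mu_{t,1}/\mu_{t,0} & \Lambda & \mbox{bound}\\ \hline
(18,6,9)  & 54+6N_0+6N_1   & 60  & 6864   & 4 & 1/2    & 2/7     & 35/2    & 424\\
(20,6,10) & 72-12N_0-6N_1  & 72  & 9360   & 5 & 11/15  & 1/3     & 231/10  & 1420\\
(27,6,11) & 156            & 156 & 30780  & 8 & 68/95  & 128/209 & 221/45  & 65812\\
(27,6,12) & 300+6N_0       & 330 & 67830  & 8 & 88/133 & 10/19   & 132/7   & 84544\\
(27,6,13) & 148+28N_0+4N_1 & 176 & 38760  & 8 & 10/19  & 112/247 & 264/5   & 91074\\
(28,6,11) & 166            & 166 & 34200  & 8 & 18/25  & 34/55   & 83/15   & 103373\\
(28,6,13) & 300+46N_0+6N_1 & 510 & 116280 & 4 & 2/9    & 5/26    & 17204/3 & 164219\\
(28,6,14) & 156-8N_0+8N_1  & 164 & 38760  & 4 & 2/3    & 1/6     & 41492/5 & 169739\\ \hline
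(27,8,13) & 3024+12(18N_0+12N_1+N_2) & 3408 & 5745600 & 0 & \cdot & \cdot & 83283/7 & 11897\\ \hline
(27,10,9) & 280-8N_0-2N_3  & 280 & 4383984 & 3 & \cdot & \cdot & 490/57 & 298
\end{array}$
\end{table}

\begin{IEEEproof}
We check the hypotheses of Proposition~\ref{incl}. For the first nine
rows, take $G$ from Table~\ref{t3}. The eigenvalues listed there result
from substituting $\lambda_k$ for $\Gamma$ and $\delta_k$ for $D$; for
each parity of $k$ this is an identity between polynomials in $k$. For
$0\le k\le w$, the relevant product either vanishes or has an even
number of negative factors. Hence $g_k\ge0$, which is (\ref{dom}) for
$k>t$.

The powers $\Gamma^i$ with $i<d/2$ vanish between distinct codewords,
and so contribute only their diagonal entries to
$\sum_{y\in\mathcal C}G(x,y)$. The terms containing $D$ are expanded by
(\ref{three}). This gives the second column of Table~\ref{t4}, which is
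at most $h$ by Lemma~\ref{far}.

It remains to check (\ref{dom}) for $1\le k\le t$. For $(27,8,13)$ there
is nothing to check, as $t=0$. Let $d=6$ and write $[j]=j-k$. Up to a
positive constant,
\[
\mu_{t,k}=[t+1]\cdots[w]\cdot[v+1]\cdots[n-t],
\]
and every factor $[j]$ of $g_k$ occurs in this product. After
cancelling, we see that $g_k/\mu_{t,k}$ increases along the even
$k\le t$ and along the odd $k\le t$. For $(27,6,12)$, we also use here
that $(21-2k)/[9]$ and $(35-2k)/[17]$ increase. So (\ref{dom}) needs
checking only at $k=1$, where $\mu_{t,1}/\mu_{t,0}=tv/(w(n-t))$. The two
sides are shown in Table~\ref{t4}.

For $(27,10,9)$, take $G=6W_3-8W_2+8W_1-8W_0$. Its entry at
$|x\cap y|=j$ is $(j-1)(j-2)(j-4)$, and distinct codewords have $j\le4$.
This gives the stated row sum. By Theorem~\ref{eig},
\begin{align*}
(g_0,\ldots,g_3)&=(4383984,\ 3461040,\ 1172490,\ 325584),\\
(\mu_{3,0},\ldots,\mu_{3,3})&=(11306064,\ 2826516,\ 522291,\ 54264),
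\end{align*}
and $g_k=\mu_{3,k}=0$ for $k>3$. Since $g_0<\mu_{3,0}$ and
$g_k\ge\mu_{3,k}$ for $k\ge1$, condition (\ref{dom}) holds.

In each row, the last column is the integer part of the right-hand side
of (\ref{bound}). For $(28,6,13)$ and $(28,6,14)$, it is enough to
observe that $\Lambda$ is not an integer and that $h\binom nw/g_0$
equals $164220$ and $169740$, respectively.
\end{IEEEproof}

\begin{example}{\rm
For $(27,8,13)$, put $z=(-1)^k(14-k)$. Then $\delta_k=z$,
$\lambda_k=z^2-14$, and
\[
g_k=(z+1)(z+5)(z+7)(z-2)(z-4)(z-6).
\]
By (\ref{three}), $\Gamma D=13D_0+2D_1$ and
$\Gamma^2D=507D_0+98D_1+12D_2$, so the part of $G$ containing $D$ is
$216D_0+144D_1+12D_2$. Hence $h=3024+12\cdot32=3408$ and
$M\le3408\binom{27}{13}/5745600<11898$.

For $(28,6,11)$ and $t=8$, we have $g_k/\mu_{8,k}=36/((11-k)(18-k))$,
$\Lambda=166\cdot1140/34200=83/15$, and $a=5$. Hence
$M\le18837\cdot30/(11-83/15)<103374$.}
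\end{example}

\begin{theorem}\label{main}
The following twenty three bounds hold. Each is the bound of \cite{kkt},
except in the four cases where the value of \cite{kkt} is added in
parentheses.
\[
\begin{array}{lcrl@{\qquad\quad}lcr}
A(18,6,8)  &\le& 427    &          & A(24,10,10) &\le& 170\\
A(18,6,9)  &\le& 424    &          & A(24,10,11) &\le& 222\\
A(20,6,10) &\le& 1420   &          & A(24,10,12) &\le& 246\\
A(27,6,11) &\le& 65812  & (66078)  & A(26,10,9)  &\le& 213\\
A(27,6,12) &\le& 84544  & (84573)  & A(27,10,9)  &\le& 298\\
A(27,6,13) &\le& 91074  & (91079)  & A(28,10,14) &\le& 2628\\
A(28,6,11) &\le& 103373 & (104230) & A(26,12,10) &\le& 47\\
A(28,6,13) &\le& 164219 &          & A(27,12,12) &\le& 139\\
A(28,6,14) &\le& 169739 &          & A(27,12,13) &\le& 155\\
A(27,8,13) &\le& 11897  &          & A(28,12,11) &\le& 148\\
           &   &        &          & A(28,12,12) &\le& 198\\
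           &   &        &          & A(28,12,13) &\le& 244\\
           &   &        &          & A(28,12,14) &\le& 264
\end{array}
\]
\end{theorem}

\begin{IEEEproof}
Combine Propositions~\ref{first} and~\ref{second}.
\end{IEEEproof}

\section{Application to unrestricted codes}\label{s5}

The last section of \cite{kkt} reproves Delsarte's inequalities and
their refinement for codes of odd size. Both are immediate from
(\ref{bk}), which does not use the weights of the codewords. This
argument is the classical one \cite{d,bbm,ms}, and we include it only
for completeness.

\begin{theorem}
Let $\mathcal C$ be any binary code of length $n$ and size $M\ge1$, and
let $MA_i$ be the number of ordered pairs of codewords at distance $i$.
Let $\varepsilon=1$ if $M$ is odd and $\varepsilon=0$ otherwise. Then,
for $0\le k\le n$,
\[
\sum_{i=1}^nK_k(n-2i)A_i\ge\frac{\varepsilon-M}{M}\binom nk.
\]
\end{theorem}

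\begin{IEEEproof}
By (\ref{bk}), the left-hand side is $B_k/M-\binom nk$. Each of the
$\binom nk$ squares $F(S)^2$ in $B_k$ is at least $\varepsilon$.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{avz}
E.~Agrell, A.~Vardy, and K.~Zeger, ``Upper bounds for constant-weight
codes,'' {\em IEEE Trans. Inf. Theory}, vol.~46, pp.~2373--2395, 2000.

\bibitem{bbm}
M.~R. Best, A.~E. Brouwer, F.~J. MacWilliams, A.~M. Odlyzko, and
N.~J.~A. Sloane, ``Bounds for binary codes of length less than 25,''
{\em IEEE Trans. Inf. Theory}, vol.~24, pp.~81--93, 1978.

\bibitem{czl}
Z.~Chen, L.~Zhu, and F.~Long, ``A cutting-plane method for exact-size
code bounds, with fifteen new upper bounds for binary codes,'' preprint,
2026, doi:10.5281/zenodo.23599648 (as reported in \cite{ty}).

\bibitem{d}
P.~Delsarte, ``An algebraic approach to the association schemes of
coding theory,'' {\em Philips Res. Rep. Suppl.}, no.~10, 1973.

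\bibitem{gm}
C.~Godsil and K.~Meagher, {\em Erd\H{o}s--Ko--Rado Theorems: Algebraic
Approaches}. Cambridge University Press, 2016.

\bibitem{j}
S.~M. Johnson, ``A new upper bound for error-correcting codes,''
{\em IRE Trans. Inf. Theory}, vol.~8, pp.~203--207, 1962.

\bibitem{kkt}
B.~G. Kang, H.~K. Kim, and P.~T. Toan, ``Improved linear programming
bounds on sizes of constant-weight codes,'' arXiv:1108.5104, 2011.

\bibitem{kt}
H.~K. Kim and P.~T. Toan, ``Improved semidefinite programming bound on
sizes of codes,'' arXiv:1212.3467, 2012.

\bibitem{l}
X.~Liu, ``Integer convolution kernels and strict improvements of the
Delsarte linear programming bound for binary codes,''
arXiv:2612.34344, 2026.

\bibitem{ms}
F.~J. MacWilliams and N.~J.~A. Sloane, {\em The Theory of
Error-Correcting Codes}. North-Holland, 1977.

\bibitem{p}
S.~Polak, ``Semidefinite programming bounds for constant weight codes,''
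{\em IEEE Trans. Inf. Theory}, vol.~65, pp.~28--38, 2019.

\bibitem{rv}
C.~Roos and C.~de Vroedt, ``Upper bounds for $A(n,4)$ and $A(n,6)$
derived from Delsarte's linear programming bound,'' {\em Discrete
Math.}, vol.~40, pp.~261--276, 1982.

\bibitem{s}
A.~Schrijver, ``New code upper bounds from the Terwilliger algebra and
semidefinite programming,'' {\em IEEE Trans. Inf. Theory}, vol.~51,
pp.~2859--2866, 2005.

\bibitem{ty}
P.-C. Tseng and W.-H. Yu, ``Integer projections and capacity: New upper
bounds for binary codes,'' arXiv:2612.18146, 2026.

\end{thebibliography}
\end{document}
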